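\documentclass[12pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{pro}[thrm]{Proposition}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thrm]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\diag}{diag}
\title{Verblunsky coefficients, Painlev\'e III and the free unitary Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

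\begin{abstract}
We express the Verblunsky coefficients of the spectral distribution of the free unitary Brownian motion, at every time, as convergent series of explicit integrals. It follows that they alternate in sign and that their absolute values form a completely monotone sequence. We then prove that near the time $t=4$, when the gap in the spectrum closes, they are described uniformly by a McCoy--Tracy--Wu solution of the third Painlev\'e equation. This description is universal: it holds near the critical parameter for every analytic family of measures on the circle whose critical density is positive except at a single cubic cusp. It applies to free unitary L\'evy processes with an initial distribution, when the last gap closes at a single point and a support condition holds.
\end{abstract}
\maketitle

\section{Introduction}
The product of two free unitary operators defines the free multiplicative convolution $\boxtimes$ of probability measures on the unit circle $\T$. Analytic subordination gives a precise picture of this operation at the level of densities. Along a convolution semigroup the support spreads out, and a gap typically closes through a cusp, at which the density vanishes like a cubic root. A probability measure on $\T$ with infinite support is also encoded by a sequence of points of the unit disc $\D$, its Verblunsky coefficients. They determine its orthogonal polynomials, its Toeplitz determinants and the continued fraction of its Schur function (\cite{Sim}). Much less is known about free convolution in these coordinates.

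The basic example is the spectral distribution $\nu_t$ of the free unitary Brownian motion $(u_t)_{t\ge0}$ of Biane (\cite{Bia}, \cite{Biane}). Its support is an arc for $t<4$ and the whole circle for $t\ge 4$, a change known in gauge theory as the Durhuus--Olesen transition (\cite{DO}). The problem of finding its Verblunsky coefficients $(\gamma_n(t))_{n\ge0}$ was raised by Demni in \cite{Dem}, with a view to the strong Szeg\H{o} theorem and to the Jacobi--Szeg\H{o} parameters of the free Jacobi process. The coefficients $\gamma_0,\gamma_1,\gamma_2$ are computed there and the general one is left open.

In this paper, we first give a formula for $\gamma_n(t)$, valid for all $n\ge0$ and $t>0$ (Theorem \ref{Exact}). It is a convergent series rather than a finite expression, and all its terms have the same sign. As a result,
\begin{equation*}
(-1)^n\gamma_n(t)=a_t+\int x^n\,\pi_t(dx),\qquad n\ge0,
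\end{equation*}
where $\pi_t$ is a positive measure on $(0,e^{-\delta_t})$. The limit $a_t$ and the rate $\delta_t$ are the elementary functions given in \eqref{Param}. For $t\ne4$ we also get the exact order of the remainder and a formula for the Toeplitz determinants.

The rate $\delta_t\sim|t-4|^{3/2}/6$ vanishes at the transition, which is the subject of our main result. Let $\psi$ be the solution of the radial sinh-Gordon equation, a form of Painlev\'e III,
\begin{equation}\label{PIII}
\psi''+\frac{\psi'}{r}=\frac12\sinh(2\psi),\qquad \psi(r)\sim\frac1\pi K_0(r)\quad(r\to\infty),
\end{equation}
where $K_j$ denotes the modified Bessel function, and set
\begin{equation}\label{DefA}
\A_+(r):=\frac r2\bigl(\cosh\psi(r)-\psi'(r)\bigr),\qquad \A_-(r):=-\frac r2\bigl(\sinh\psi(r)+\psi'(r)\bigr).
\end{equation}
Both functions tend to $1/6$ at the origin. We prove that, uniformly for large $n$ and for $t$ in a fixed neighborhood of $4$,
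\begin{equation}\label{MainNu}
(-1)^n\gamma_n(t)=\frac{\A_\pm(n\delta_t)}{n}\left[1+O\left(\delta_t+\frac1n\right)\right],
\end{equation}
with the sign $+$ for $t<4$ and the sign $-$ for $t\ge4$. Moreover, this law is universal. Up to a phase, it holds for every analytic family of measures on $\T$ whose critical density is positive except at one cubic cusp (Theorem \ref{Univ}), and no symmetry is required. Theorem \ref{Levy} gives a simple sufficient condition for a free unitary L\'evy process with a given initial distribution to be such a family.

Painlev\'e transcendents are known to govern other transitions of orthogonal polynomials. For varying exponential weights, a gap of the equilibrium measure closes through a double zero and one finds Painlev\'e II (\cite{BE}, \cite{CK}; see also \cite{MVW}). For Toeplitz determinants, Claeys, Its and Krasovsky \cite{CIK} found Painlev\'e V when two branch points of a product of powers merge into a Fisher--Hartwig singularity. This is the closest earlier result we know. It does not apply here, since our densities are locally differences of two roots of a cubic equation, and on one side of the transition they vanish on an arc. The cubic root singularity is also the one found in the interior of the spectrum of Wigner-type matrices (\cite{AEK}). The constant $1/6$ agrees with the known asymptotics for an analytic weight multiplied by $|z-1|^{1/3}$ (\cite{MMS}). To our knowledge, the transition itself had not been described for orthogonal polynomials.

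Our starting point is classical. Expressing Verblunsky coefficients and Toeplitz determinants through Hankel operators belongs to scattering theory (\cite{GC}, \cite{BO}, \cite{GKPY}), and the use of Hardy spaces on the complement of arcs goes back to Widom (see \cite{Wid}, \cite{PY}). When there is no gap, our series reduces to the one obtained by Bingham, Inoue and Kasahara \cite{BIK} in terms of the phase function. What is new is the analysis of the Hankel operators. For $\nu_t$ they are moment matrices of positive measures. Near a cusp, the discriminant of the cubic equation provides a local Wiener--Hopf factorization of the density. The dependence on the measure then cancels, and what remains is the sinh-Gordon operator of \cite{MTW} and \cite{TW1}.

The next section collects the known results that we use. Section 3 contains the Hankel operator formula, Section 4 deals with $\nu_t$, Section 5 with general cusps and Section 6 with L\'evy processes.

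\section{Reminder: orthogonal polynomials, free probability and Painlev\'e III}
\subsection{Orthogonal polynomials}
We refer to \cite{Sim} for this paragraph. Let $\mu$ be a probability measure on $\T$ with infinite support. Its Herglotz transform and its Schur function are defined by
\begin{equation*}
H_\mu(z):=\int_\T\frac{\xi+z}{\xi-z}\,\mu(d\xi)=\frac{1+zf_\mu(z)}{1-zf_\mu(z)},
\end{equation*}
and we use the same notation when the support is finite. Let $\Phi_n$ be the monic orthogonal polynomials of $\mu$ and let $T_n$ be its Toeplitz determinant of size $n$, with $T_0=1$. The Verblunsky coefficients $\gamma_n=\gamma_n(\mu)$, which are also the Schur parameters of $f_\mu$, satisfy
\begin{equation}\label{Verb}
\int_\T \xi\,\Phi_n(\xi)\,\mu(d\xi)=\overline{\gamma_n}\,\|\Phi_n\|^2,\qquad \|\Phi_n\|^2=\frac{T_{n+1}}{T_n}=\prod_{j<n}(1-|\gamma_j|^2).
\end{equation}
For $\zeta\in\T$, the image of $\mu$ under $\xi\mapsto\overline\zeta\xi$ has Herglotz transform $H_\mu(\zeta z)$ and coefficients $\zeta^{n+1}\gamma_n(\mu)$.

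\subsection{The free unitary Brownian motion}
Set
\begin{equation*}
X_t(w):=\frac{1-w}{1+w}e^{tw/2},\qquad \varphi_t:=2\arccos\frac{\sqrt t}2-\frac12\sqrt{t(4-t)}\quad(t\le4).
\end{equation*}
By \cite{Biane}, $\nu_t$ is invariant under conjugation, $H_{\nu_t}$ extends continuously to $\overline\D$, and $X_t(H_{\nu_t}(-z))=z$. The density of $\nu_t$ is positive everywhere if $t>4$. If $t\le4$, it vanishes exactly on $\{-e^{i\theta}:|\theta|\le\varphi_t\}$. We put
\begin{equation}\label{Param}
\begin{aligned}
a_t&:=\sin(\varphi_t/2),&\delta_t&:=2\artanh a_t,&&t\le4,\\
a_t&:=0,&\delta_t&:=\tfrac12\sqrt{t(t-4)}-2\arcosh(\sqrt t/2),&&t\ge4.
\end{aligned}
\end{equation}
The critical points of $X_t$ are $\pm\sqrt{1-4/t}$. The critical values are $e^{\pm i\varphi_t}$ for $t\le4$ and $e^{\pm\delta_t}$ for $t\ge4$.

\subsection{The third Painlev\'e equation}
For $r>0$, let $\K=\K_r$ be the operator on $L^2(\R)$ with kernel
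\begin{equation*}
\frac1{4\pi}\,\frac{e^{-r(\cosh\vartheta+\cosh\vartheta')/2}}{\cosh((\vartheta-\vartheta')/2)}.
\end{equation*}
It is positive, of trace class, and of norm at most $1/2$. Define
\begin{equation*}
\psi(r):=\log\frac{\det(I+\K_r)}{\det(I-\K_r)},\qquad F_\pm(\vartheta):=\frac1{\sqrt{2\pi}}\,e^{(\pm\vartheta-r\cosh\vartheta)/2}.
\end{equation*}
In the variable $x=e^\vartheta$, this is the operator of Tracy and Widom \cite{TW1} with $e(x)=(2\pi)^{-1/2}$ and $t_1=t_{-1}=-r/2$. For constant $e(x)$ their determinants depend only on $t_1t_{-1}$. Hence formula (5) of \cite{TW1} says that $\psi$ solves \eqref{PIII}, while formulas (14) and (24) read
\begin{gather*}
\langle(I-\K^2)^{-1}F_+,F_+\rangle=-\psi',\qquad \langle(I-\K^2)^{-1}F_-,F_+\rangle=\sinh\psi,\\
\langle\K(I-\K^2)^{-1}F_-,F_+\rangle=\cosh\psi-1.
\end{gather*}
Let $e_\pm:=(F_+\pm F_-)/2$. Since $\K$ commutes with $\vartheta\mapsto-\vartheta$, these identities give
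\begin{equation}\label{TW}
\begin{aligned}
\langle(I-\K)^{-1}e_+,e_+\rangle+\langle(I+\K)^{-1}e_-,e_-\rangle&=\frac2r\A_+(r)-1,\\
\langle(I-\K)^{-1}e_-,e_-\rangle+\langle(I+\K)^{-1}e_-,e_-\rangle&=\frac2r\A_-(r).
\end{aligned}
\end{equation}
Finally, the connection formula of \cite{MTW} (see also \cite{TW2}) states that for $0<\lambda<1/\pi$, the solution equivalent to $2\lambda K_0(r)$ at infinity equals $-(2/\pi)\arcsin(\pi\lambda)\log r+O(1)$ as $r\to0$. Here $\lambda=1/(2\pi)$, so that $\psi(r)=-\frac13\log r+O(1)$. As $\psi>0$, equation \eqref{PIII} shows that $r\psi'$ is increasing, so it tends to $-1/3$ at the origin. Thus $\A_\pm$ extend continuously by $\A_\pm(0)=1/6$.

\section{Verblunsky coefficients and block Hankel matrices}
We need a formula that treats an arc and the whole circle in the same way. Fix $0\le a<1$ and set
\begin{equation*}
c:=\sqrt{1-a^2},\quad q:=\sqrt{\frac{1-a}{1+a}},\quad E:=\{e^{i\theta}:|\sin(\theta/2)|\ge a\},\quad\Omega:=(\C\cup\{\infty\})\setminus E.
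\end{equation*}
We call $\T\setminus E$ the gap. For a function $F$ on $\Omega$, we write $F^\#(z):=\overline{F(1/\bar z)}$, and $F_\inn$, $F_\out$ for its boundary values from inside and outside $\D$. Let $R(z):=\sqrt{(1-z)^2+4a^2z}$ be the branch holomorphic in $\C\setminus E$ and positive on $[0,\infty)\setminus E$, and define
\begin{equation*}
\beta:=\frac{2c}{1+z+R},\qquad B:=z\beta^2=\frac{1+z-R}{1+z+R},\qquad\eta:=\frac{c(1-z)}{R+a(1+z)}.
\end{equation*}
These functions are bounded and holomorphic in $\Omega$, and have modulus one on both sides of $E$. Direct computations give
\begin{equation}\label{Ident}
\begin{gathered}
\beta(1/z)=z\beta(z),\qquad B(1/z)=B(z),\qquad\eta(1/z)=-\eta(z),\\
\beta(0)=c,\qquad\eta(0)=q,\qquad z\beta\,(1-q\eta)=q-\eta,\qquad \frac{B'}{B}=\frac{1-z}{zR}.
\end{gathered}
\end{equation}
If $a>0$, then $\eta$ maps $\Omega$ conformally onto $\D$ and $B=(q^2-\eta^2)/(1-q^2\eta^2)$. If $a=0$, then $(B,\eta)=(z,1)$ in $\D$ and $(B,\eta)=(1/z,-1)$ outside.

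Let $\mathscr H$ be the Hilbert space of functions $f=f_1(B)+\eta f_2(B)$ with $f_1,f_2\in H^2(\D)$, normed by
\begin{equation*}
\|f\|^2:=\|f_1\|^2+\|f_2\|^2=\frac12\int_E\bigl(|f_\inn|^2+|f_\out|^2\bigr)|B'|\,\frac{d\theta}{2\pi}.
\end{equation*}
The basis $(B^j,\eta B^j)_{j\ge0}$ identifies it with $\ell^2(\mathbb N;\C^2)$. Up to equivalent norms, $\mathscr H$ is the Hardy space in the variable $\eta$ if $a>0$, and the sum of the Hardy spaces of the two discs if $a=0$. In both cases, multiplication by $z\beta$ is an isometry of $\mathscr H$ onto $\{f\in\mathscr H:f(0)=0\}$.

We call a probability measure $\mu=\rho\,d\theta/2\pi$ \emph{admissible} if $\rho=0$ on the gap and $\rho/|R|^\alpha$ lies between two positive constants on $E$, where $\alpha=1$ if $a>0$ and $\alpha\in\{0,1/3\}$ if $a=0$. Its Szeg\H{o} function $D$ is outer on each component of $\Omega$ and satisfies
\begin{equation*}
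|D_\inn|^2=|D_\out|^2=\rho\,|B'|=\rho\,\frac{|1-z|}{|R|},\qquad D^\#=D.
\end{equation*}
If $a>0$ we take $D>0$ on the gap. If $a=0$, its restriction to $\D$ is only fixed up to a unimodular constant. Finally, put
\begin{equation*}
b_{n,l}:=\int_E\bigl(B^{n+1}\eta^lD^2\bigr)_\inn\,\frac{d\theta}{2\pi\rho},\qquad
S_n:=\begin{pmatrix}\Re b_{n,0}&i\Im b_{n,1}\\-i\Im b_{n,1}&-\Re b_{n,2}\end{pmatrix},\qquad \bS_n:=(S_{n+i+j})_{i,j\ge0}.
\end{equation*}

\begin{pro}\label{Hankel}
Let $\mu$ be admissible and $n\ge0$. Then $I-\bS_n$ is bounded, positive and invertible on $\mathscr H$. If $G_n$ is the upper left $2\times2$ block of its inverse and $v_\pm:=(1,\pm q)^T$, then
\begin{equation}\label{HankelF}
\overline{\gamma_n}=-\frac{\overline{D(0)}}{D(0)}\,\frac{v_-^TG_nv_+}{v_+^TG_nv_+},\qquad\|\Phi_n\|^2=\frac12c^{2n+2}|D(0)|^2\,v_+^TG_nv_+.
\end{equation}
\end{pro}

\begin{proof}
For $g\in L^2(\mu)$, consider the Cauchy transform
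\begin{equation*}
Q(z):=\int_E\frac{g(\xi)}{1-z\overline\xi}\,\mu(d\xi),\qquad Q_\inn-Q_\out=g\rho.
\end{equation*}
We claim that the relation $Q=2^{-1/2}\beta Df$ defines an isomorphism $g\mapsto f$ from $L^2(\mu)$ onto $\mathscr H$. Take first $g$ in the dense set where $g\rho$ is smooth and vanishes near the zeros of $R$. Then $Q/\beta$ is bounded, so $f\in\mathscr H$, and
\begin{equation*}
\|f\|^2=\int_E\bigl(|Q_\inn|^2+|Q_\out|^2\bigr)\frac{d\theta}{2\pi\rho},\qquad\|g\|^2=\int_E|Q_\inn-Q_\out|^2\frac{d\theta}{2\pi\rho}.
\end{equation*}
Thus $\|g\|^2\le2\|f\|^2$. Conversely, $|R|^{-\alpha}$ is an $A_2$ weight on $\T$, so the Riesz projections are bounded on $L^2(|R|^{-\alpha}d\theta)$ (\cite{HMW}) and $\|f\|\le C\|g\|$. The range contains every bounded $f$, because $\beta Df$ is then bounded and vanishes at infinity, hence is the Cauchy transform of its jump. This proves the claim.

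Now $g$ is orthogonal to $1,\dots,\xi^{n-1}$ if and only if $Q(z)=O(z^n)$ at the origin, that is,
\begin{equation*}
Q=2^{-1/2}(z\beta)^n\beta Df,\qquad f\in\mathscr H.
\end{equation*}
Since $\overline{Q_\out}=(Q^\#)_\inn$, we have in this case
\begin{equation}\label{Form}
\|g\|^2=\|f\|^2-\Re\int_E\bigl(B^{n+1}D^2ff^\#\bigr)_\inn\frac{d\theta}{2\pi\rho}=\langle(I-\bS_n)f,f\rangle.
\end{equation}
For the last equality, expand $f=\sum(x_j+\eta y_j)B^j$ and $f^\#=\sum(\overline{x_j}-\eta\,\overline{y_j})B^j$. The first assertion follows. Moreover, the expansions of $Q$ at $0$ and at $\infty$ give
\begin{equation*}
\langle g,\Phi_n\rangle=\langle g,\xi^n\rangle=\frac{c^{n+1}}{\sqrt2}D(0)f(0),\qquad\int\xi g(\xi)\,\mu(d\xi)=-\frac{c^{n+1}}{\sqrt2}\overline{D(0)}f(\infty),
\end{equation*}
where $f(0)=x_0+qy_0$ and $f(\infty)=x_0-qy_0$. By \eqref{Form} and the first of these identities, $g=\Phi_n$ corresponds to
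\begin{equation*}
f=\frac{c^{n+1}}{\sqrt2}\overline{D(0)}\,(I-\bS_n)^{-1}(v_+,0,0,\dots).
\end{equation*}
Inserting this function in both identities and using \eqref{Verb}, we obtain \eqref{HankelF}.
\end{proof}

The matrices $S_n$ will be computed by moving the contour into the disc.

\begin{lem}\label{Contour}
Let $\mu$ be admissible and $0<r_0<1$. Assume that $1/\rho$ extends holomorphically from $E$ to $\{r_0\le|z|<1\}\setminus[r_0,1)$, that the extension is $O(|R|^{-\alpha})$, and that its boundary values on the gap are purely imaginary. Set
\begin{equation*}
\J(x):=\frac1{2\pi i}\left[\frac1{\rho(x-i0)}-\frac1{\rho(x+i0)}\right].
\end{equation*}
Then $S_n$ is unchanged if $b_{n,l}$ is replaced by
\begin{equation}\label{Btilde}
\tilde b_{n,l}:=\int_{r_0}^1B^{n+1}\eta^lD^2\J\,\frac{dx}x+\oint_{|z|=r_0}\frac{B^{n+1}\eta^lD^2}{\rho}\,\frac{dz}{2\pi iz}.
\end{equation}
\end{lem}

\begin{proof}
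On the gap, $B$ and $D$ are real and $\eta$ is purely imaginary. Extending the integral $b_{n,l}$ from $E$ to $\T$ therefore adds an imaginary number if $l$ is even and a real one if $l=1$. This does not affect $S_n$. By Cauchy's theorem, the integral over $\T$ equals $\tilde b_{n,l}$.
\end{proof}

\section{Verblunsky coefficients of $\nu_t$}
Fix $t>0$, take $a=a_t$, and let $\mu$ be the image of $\nu_t$ under $\xi\mapsto-\xi$. Its coefficients are $(-1)^{n+1}\gamma_n(t)$. Its Herglotz transform $w_1(z)=H_{\nu_t}(-z)$ is an inverse branch of $X_t$, and on $E$
\begin{equation*}
\rho=\frac{w_1-w_2}2,\qquad w_2(z):=-w_1(1/z),
\end{equation*}
where $w_2$ is a second inverse branch.

If $t<4$, then $\rho$ is not analytic at the endpoints of $E$, so $w_1$ and $w_2$ meet there at a simple critical point of $X_t$. If $t=4$, they meet for $z=1$ at the double critical point $0$. Hence $\mu$ is admissible, with $\alpha=1$, $1/3$, $0$ for $t<4$, $t=4$, $t>4$ respectively. Since $\rho(1/z)=\rho(z)$, we may take
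\begin{equation*}
D(z)=\exp\left\{\frac12\int_E\frac{B_\inn(\xi)+B(z)}{B_\inn(\xi)-B(z)}\log\bigl(\rho(\xi)|B'(\xi)|\bigr)\,|B'(\xi)|\,\frac{|d\xi|}{2\pi}\right\},
\end{equation*}
which is positive on $[0,1)$. Put $x_t:=1$ if $t\le4$ and $x_t:=e^{-\delta_t}$ if $t>4$. In all cases, $B$ increases from $0$ to $e^{-\delta_t}$ on $(0,x_t)$.

\begin{lem}\label{Branch}
The branch $w_2$ extends holomorphically to $\D\setminus[0,1)$, and $W(x):=w_2(x-i0)$ has positive imaginary part on $(0,x_t)$. Define a positive measure on $(0,x_t)$ and two sequences by
\begin{equation}\label{Sigma}
\sigma_t(dx):=\frac2\pi\,\frac{\beta(x)^2D(x)^2\,\Im W(x)}{|w_1(x)-W(x)|^2}\,dx,\qquad s_n^+:=\int B^n\,d\sigma_t,\qquad s_n^-:=\int B^n\eta^2\,d\sigma_t.
\end{equation}
Then $S_n=\diag(s_n^+,-s_n^-)$.
\end{lem}

\begin{proof}
The only asymptotic values of $X_t$ are $0$ and $\infty$, since $e^{tw/2}$ has no finite nonzero limit along a path going to infinity. So $X_t$ is a covering over the complement of $0$, $\infty$ and the critical values. Consequently, $w_2$ extends to the slit disc and differs from $w_1$ at every point.

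If $w_1$ is holomorphic at $z_0$, then $X_t$ is injective near $w_1(z_0)$, so $w_2$ stays away from $w_1$ near $z_0$. This applies in particular to $z_0=0$. Together with the local behavior at the critical points, it gives $1/\rho=O(|R|^{-\alpha})$ in the slit disc. Next, suppose $t<4$. For $z\in\T$ close to an endpoint of $E$, the pair $\{w_1,w_2\}$ is invariant under $w\mapsto-\overline w$. As $w_1$ is imaginary on the gap, so is $w_2$, first near the endpoints and then on each half of the gap by analyticity. Thus Lemma \ref{Contour} applies for every $r_0$, and the integral over $|z|=r_0$ tends to zero with $r_0$.

It remains to compute $\J$. From $X_t(w_1(-1))=-1$ and $w_1(-1)>0$ we get $w_2(-1)<-1$, whence $X_t'(w_2(-1))<0$. Since $w_2$ is not real at nonreal points, $\Im w_2>0$ in the whole lower half-disc. Also $w_2(\bar z)=\overline{w_2(z)}$, so that
\begin{equation*}
\J=\frac2\pi\,\frac{\Im W}{|w_1-W|^2}\ge0.
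\end{equation*}
For $0<x<x_t$, the variations of $X_t$ on $(-1,1)$ show that $w_1(x)$ is the only real solution of $X_t(w)=x$. Hence $\Im W(x)>0$. If $t>4$, then $w_2$ is single-valued near $\T$, therefore in $x_t<|z|<1$, and $\J=0$ on $(x_t,1)$. We conclude from \eqref{Btilde} and $B=x\beta^2$.
\end{proof}

Let $\bH_n^\pm:=(s^\pm_{n+i+j})_{i,j\ge0}$, and let $\hat\sigma_t$ be the half-sum of $\sigma_t$ and of its image under $x\mapsto1/x$.

\begin{thrm}\label{Exact}
For all $t>0$ and $n\ge0$,
\begin{equation}\label{Resolv}
\frac{1+(-1)^n\gamma_n(t)}{1-(-1)^n\gamma_n(t)}=\frac{1+a_t}{1-a_t}\cdot\frac{[(I-\bH_n^+)^{-1}]_{00}}{[(I+\bH_n^-)^{-1}]_{00}}.
\end{equation}
Moreover, writing $B_i:=B(y_i)$ and $\eta_i:=\eta(y_i)$,
\begin{multline}\label{Series}
(-1)^n\gamma_n(t)=a_t+\frac{c(1+a_t)}2\sum_{j\ge1}\int_{(0,\infty)^j}(1-q\eta_1)(q-\eta_j)\\
\times\prod_{i=1}^{j-1}\frac{B_i(1-\eta_i\eta_{i+1})}{1-B_iB_{i+1}}\,\prod_{i=1}^jB_i^n\,\hat\sigma_t(dy_i).
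\end{multline}
The series converges and all the integrands are nonnegative.
\end{thrm}

\begin{proof}
By Lemma \ref{Branch}, $\bS_n=\bH_n^+\oplus(-\bH_n^-)$. So $G_n$ is diagonal, and \eqref{Resolv} is a rewriting of \eqref{HankelF}. Since $|\eta|\le q\le1$ on the positive axis, we have $0\le\bH_n^-\le\bH_n^+$. Since $I-\bH_n^+$ is positive and invertible, $\|\bS_n\|<1$. Besides,
\begin{equation*}
\langle\bS_nf,h\rangle=\int_0^\infty B(y)^nf(1/y)\overline{h(y)}\,\hat\sigma_t(dy).
\end{equation*}
This is immediate for basis vectors, and it extends to $\mathscr H$ because $\bH_n^\pm$ are bounded.

The reproducing kernels of $\mathscr H$ and of its subspace $z\beta\mathscr H$ are, at real points,
\begin{equation*}
\mathsf k(x,y)=\frac{1+\eta(x)\eta(y)}{1-B(x)B(y)},\qquad\mathsf k_0(x,y)=x\beta(x)\,y\beta(y)\,\mathsf k(x,y).
\end{equation*}
Let $P$ be the orthogonal projection onto this subspace. Let $f$ be the multiple of $(I-\bS_n)^{-1}\mathsf k(\cdot,0)$ with $f(0)=1$, so that $(-1)^n\gamma_n(t)=f(\infty)$ by \eqref{HankelF}. We have $P(I-\bS_n)f=0$ and $f-Pf=f_0$, where $f_0:=(1+q\eta)/(1+q^2)$. Therefore
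\begin{equation*}
f=\sum_{j\ge0}(P\bS_n)^jf_0,\qquad(P\bS_nh)(x)=\int_0^\infty\mathsf k_0(x,y)\,h(1/y)B(y)^n\,\hat\sigma_t(dy).
\end{equation*}
We evaluate this series at infinity. The term $j=0$ is $(1-q^2)/(1+q^2)=a_t$. For $j\ge1$, we integrate
\begin{equation*}
\mathsf k_0(\infty,y_1)\,\mathsf k_0(1/y_1,y_2)\cdots\mathsf k_0(1/y_{j-1},y_j)\,f_0(1/y_j)
\end{equation*}
against $\prod B_i^n\hat\sigma_t(dy_i)$. By \eqref{Ident} and $1+q^2=2/(1+a_t)$, this is the $j$-th term of \eqref{Series}.
\end{proof}

\begin{cor}\label{Mono}
For every $t>0$, there is a nonzero finite positive measure $\pi_t$ on $(0,e^{-\delta_t})$ such that
\begin{equation*}
(-1)^n\gamma_n(t)=a_t+\int x^n\,\pi_t(dx),\qquad n\ge0.
\end{equation*}
In particular, $(-1)^n\gamma_n(t)$ is positive, completely monotone, and decreases strictly to $a_t$. For $t\ne4$, there is $C_t>0$ such that, as $n\to\infty$,
\begin{equation*}
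(-1)^n\gamma_n(t)-a_t\sim\begin{cases}C_t\,n^{-1/2}e^{-n\delta_t},&t<4,\\ C_t\,n^{-3/2}e^{-n\delta_t},&t>4.\end{cases}
\end{equation*}
For $t\neq4$, the Toeplitz determinants of $\nu_t$ are
\begin{equation}\label{Toep}
T_n=c^{n^2}\bigl(qD(0)^2\bigr)^n\,\frac{\det(I-\bH_n^+)\det(I+\bH_n^-)}{\det(I-\bH_0^+)\det(I+\bH_0^-)}.
\end{equation}
\end{cor}

\begin{proof}
Take the image of the $j$-th measure in \eqref{Series}, with $n=0$, under $(y_i)\mapsto B_1\cdots B_j$. The sum of these images is $\pi_t$.

Let $t\ne4$. The terms $j\ge2$ contribute $O(e^{-2n\delta_t})$, and the term $j=1$ equals $\frac12c^2\int B^n(1+\eta^2)\,d\sigma_t$. If $t<4$, then $B$ has a nondegenerate maximum at $1$. The density of $\sigma_t$ is positive there, since $W(1)$ differs from the only real root $w_1(1)$ of $X_t=1$. If $t>4$, then $B(x)=x$. As $W$ is real on one side of $x_t$ only, it passes through a simple critical point of $X_t$, and $\Im W(x)\sim C\sqrt{x_t-x}$. Laplace's method gives the two equivalents.

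Finally, $\bS_n$ is of trace class for $t\neq 4$. By \eqref{Form}, its compression to $z\beta\mathscr H$ is unitarily equivalent to $\bS_{n+1}$. Cramer's rule and \eqref{HankelF} then yield
\begin{equation*}
\frac{\det(I-\bS_{n+1})}{\det(I-\bS_n)}=\frac{v_+^TG_nv_+}{1+q^2}=\frac{T_{n+1}/T_n}{c^{2n+1}qD(0)^2},
\end{equation*}
and \eqref{Toep} follows.
\end{proof}

\begin{remark}
The numerator of the fraction in \eqref{Toep} tends to one. So \eqref{Toep} contains the strong Szeg\H{o} theorem for $\nu_t$ on both sides of the transition.
\end{remark}

\begin{remark}
The free Jacobi process associated with one projection of trace $1/2$ is distributed at time $t$ as $(u_{2t}+u_{2t}^\star+2)/4$ (\cite{DHH}). Put $A_n:=(-1)^n\gamma_n(2t)$ and $A_{-1}:=1$. By the Geronimus relations (\cite{Sim}), its diagonal and squared off-diagonal Jacobi--Szeg\H{o} parameters are, for $n\ge0$,
\begin{equation*}
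\frac{2+(1+A_{2n-1})A_{2n}-(1-A_{2n-1})A_{2n-2}}4,\qquad\frac{(1+A_{2n-1})(1-A_{2n}^2)(1-A_{2n+1})}{16}.
\end{equation*}
They are therefore given by Theorem \ref{Exact} as well.
\end{remark}

\section{Verblunsky coefficients near a cusp}
Let $(\mu_s)$ be a family of probability measures on $\T$ indexed by small real $s$, with Herglotz transforms $H_s$. We say that it has a \emph{simple cusp} at $z_*\in\T$ if the following two conditions hold.
\begin{itemize}
\item[(A)] For every $z_0\in\T\setminus\{z_*\}$, the map $(z,s)\mapsto H_s(z)$ extends holomorphically from $z\in\D$ to a neighborhood of $(z_0,0)$, and $\Re H_0(z_0)>0$.
\item[(B)] As $(z,s)\to(z_*,0)$ with $z\in\D$, $H_s(z)$ tends to some $w_*\in i\R$, and $z=\exp(-\Lambda_s(H_s(z)))$ for such $(z,s)$ close to $(z_*,0)$. Here $(w,s)\mapsto\Lambda_s(w)$ is holomorphic near $(w_*,0)$, is imaginary for imaginary $w$ and real $s$, and
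\begin{equation*}
\Lambda_0'(w_*)=\Lambda_0''(w_*)=0<\Lambda_0'''(w_*).
\end{equation*}
\end{itemize}
For small $s$, the function $\Lambda_s$ has two critical points near $w_*$, and they form a set invariant under $w\mapsto-\overline w$. Hence there is $\zeta_s\in\T$, tending to $z_*$, for which one of two cases occurs.
\begin{itemize}
\item \emph{Open case}: the critical values of $e^{-\Lambda_s}$ are $\zeta_se^{\pm i\varphi}$ with $\varphi>0$ small. We set $a:=\sin(\varphi/2)$ and $\delta_s:=2\artanh a$.
\item \emph{Closed case}: they are $\zeta_se^{\pm\delta_s}$ with $\delta_s\ge0$. We set $a:=0$.
\end{itemize}
We shall see that $\mu_s$ has a gap exactly in the open case.

\begin{thrm}\label{Univ}
Assume that $(\mu_s)$ has a simple cusp. There exist $s_0>0$, $n_0\ge1$ and numbers $\chi_s\in\T$ such that, uniformly for $|s|<s_0$ and $n\ge n_0$,
\begin{equation}\label{UnivF}
\gamma_n(\mu_s)=-\chi_s\,\zeta_s^{-n-1}\,\frac{\A_\pm(n\delta_s)}n\left[1+O\left(\delta_s+\frac1n\right)\right],
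\end{equation}
with the sign $+$ in the open case and the sign $-$ in the closed case.
\end{thrm}

Throughout the proof, $s$ is small and is dropped from the notation. Constants are independent of $s$ unless we say that $s$ is fixed. After a rotation we may assume that $\zeta_s=1$. We extend $H$ outside $\D$ by its defining integral, so that $H^\#=-H$. We use the variable
\begin{equation*}
k:=\frac{1-z}{1+z},
\end{equation*}
in which $\D$ is the right half-plane. Condition (B) becomes an equation $L(H)=k$, where $L$ has the same symmetry and the same critical points as $\Lambda$. Its critical values are the zeros of
\begin{equation*}
d(k):=\begin{cases}k^2+m^2,\quad m:=a/c,&\text{in the open case},\\ k^2-m^2,\quad m:=\tanh(\delta/2),&\text{in the closed case}.\end{cases}
\end{equation*}

Fix a small disc $V:=\{|k|<k_0\}$. By Rouch\'e's theorem, for $k$ in a neighborhood of $\overline V$ the equation $L(w)=k$ has exactly three roots in a fixed small disc centered at $w_*$. For $\Re k\ne0$, $H$ is one of them. Let $P(w,k)$ be the monic cubic polynomial with these roots. Its coefficients are holomorphic in $k$ and continuous in $s$. Its discriminant has the same zeros as $d$, with the same multiplicities, so it equals $-N(k)^2d(k)$ with $N$ holomorphic and zero-free. By the maximum principle, $N$ and $1/N$ are uniformly bounded in $V$. Finally, set
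\begin{equation*}
\Pi(k):=\partial_wP(H,k).
\end{equation*}
This function does not vanish where $H$ is holomorphic, since $L(H)=k$ forces $L'(H)\neq0$ there. It satisfies $\Pi^\#=\Pi$.

\begin{lem}\label{Local}
The measure $\mu$ is admissible, and $N$ may be taken positive on the imaginary axis. On $E\cap V$,
\begin{equation}\label{WH}
\rho=\frac{|\Pi|^2}{2N|d|^{1/2}},\qquad C^{-1}|d|^{1/2}\le\rho\le C.
\end{equation}
Lemma \ref{Contour} applies with some $r_0$ independent of $s$, the function $1/\rho$ is uniformly bounded on $|z|=r_0$, and
\begin{equation}\label{Jump}
\J=\frac{N\sqrt{\max(d,0)}}{\pi\,\Pi^2}.
\end{equation}
\end{lem}

\begin{proof}
By (A) and (B), $H$ is bounded in $\D$, so $\mu$ has the density $\rho=\Re H_\inn$. For imaginary $k$, the set of the three roots is invariant under $w\mapsto-\overline w$. If one of them, $w_1$, is not imaginary, then the others are $w_2=-\overline{w_1}$ and an imaginary $w_3$, and
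\begin{equation}\label{Delta}
\Delta:=(w_1-w_2)(w_1-w_3)(w_2-w_3)=-2\Re(w_1)\,|w_1-w_3|^2.
\end{equation}
In that case the discriminant $\Delta^2$ is positive.

Let $\Gamma$ be the part of the imaginary diameter of $\overline V$ where $d<0$. The roots are simple along $\Gamma$, and by symmetry a simple imaginary root stays imaginary. Each component of $\Gamma$ contains one of the points $\pm ik_0$, where $\rho>0$ by (A). Hence $\rho>0$ on $\Gamma$, and \eqref{Delta} applies there with $w_1=H_\inn$. Thus $N^2>0$ on $\Gamma$, and we may take $N>0$ on the whole diameter. On the part of the diameter where $d>0$, the discriminant is negative, so all the roots are imaginary and $\rho=0$. On $\Gamma$ we obtain
\begin{equation*}
-\Delta=N\sqrt{-d}=2\rho\,|w_1-w_3|^2,\qquad|\Pi|^2=4\rho^2|w_1-w_3|^2,
\end{equation*}
which gives \eqref{WH}. If $\delta>0$, there is no triple root, so $w_1\ne w_3$ on $\overline\Gamma$. If $\delta=0$, all differences of roots are of order $|k|^{1/3}$. In both cases $\mu$ is admissible.

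Next, write $2(w_1-w_3)=(2w_1-w_2-w_3)+(w_2-w_3)$ and divide by $\Pi$. This gives, on $\Gamma$,
\begin{equation*}
\frac1\rho=\frac2{w_1-w_2}=\frac{\partial_w^2P(H,k)}{2\Pi}-\frac{N\sqrt{-d}}{\Pi^2}.
\end{equation*}
With the principal square root, the right-hand side is holomorphic in the right half of $V$ off the real axis. It is $O(|R|^{-\alpha})$ for fixed $s$, and it is imaginary on the gap. Only $\sqrt{-d}$ jumps across the real axis. The side $x-i0$ corresponds to $k+i0$, where $\sqrt{-d}=-i\sqrt d$ if $d>0$. This yields \eqref{Jump}.

Outside $\{|k|<k_0/4\}$, condition (A) extends $1/\rho$ to a fixed neighborhood of the circle, with a uniform bound. We choose $r_0$ accordingly, and so that $[r_0,1]$ lies in $\{|k|<k_0/4\}$. For small $s$, the roots are uniformly separated on the part of $|z|=r_0$ lying in $V$, so $1/\rho$ is uniformly bounded there too.
\end{proof}

The identity in \eqref{WH} is a local Wiener--Hopf factorization of $\rho$. It suggests that $D^2$ contains the factor $\Pi^2$, which would cancel the denominator of \eqref{Jump}. In the open case, let $\kappa:=R/(c(1+z))$ be the square root of $k^2+m^2$ with positive real part in $\Omega$. Note that $|\kappa+m|=|k|$ on $E$. Define
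\begin{equation*}
U:=\frac{2cN\kappa^2D^2}{(\kappa+m)\Pi^2}\quad\text{(open case)},\qquad U:=\frac{2N(k+m)D^2}{\Pi^2}\quad\text{(closed case)},
\end{equation*}
on $V\cap\Omega$ and on the right half of $V$ respectively.

\begin{lem}\label{Unit}
For a suitable normalization of $D$, we have $U=1+O(|k|+m)$ for $|k|\le k_0/4$. Moreover, $D$ is uniformly bounded on $|z|=r_0$.
\end{lem}

\begin{proof}
By (A) and \eqref{WH}, we have on $E$, in the open and closed case respectively,
\begin{equation*}
C^{-1}\left|\frac{\kappa+m}{\kappa+1}\right|\le|D|^2\le C\left|\frac{\kappa+m}\kappa\right|,\qquad C^{-1}\left|\frac k{k+1}\right|\le|D|^2\le C.
\end{equation*}
All these functions are outer, so the inequalities persist in $\Omega$, respectively in $\D$. This proves the last assertion. It also shows that $\log|U|$ is uniformly bounded on $|k|=k_0$.

For fixed $s$, the functions $U$ and $1/U$ are bounded. Indeed, $\Pi$ is of order $|\kappa|$ in the open case, and of order $1$ in the closed case with $\delta>0$. If $\delta=0$, then $\Pi$ is of order $|k|^{2/3}$ and $D^2$ of order $|k|^{1/3}$. By \eqref{WH}, $|U|=1$ on $E\cap V$. The maximum principle now shows that $\log|U|$ is uniformly bounded.

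In the closed case, $U$ extends to $V$ by reflection and remains uniformly bounded. We choose the free unimodular constant in $D$ so that $U(0)=1$. Then $U=1+O(|k|)$.

In the open case, $V\cap\Omega$ is simply connected and $U>0$ on the gap. Let $\log U$ be the branch which is real there, so that $(\log U)^\#=\log U$. Its boundary values on $E\cap V$ are imaginary, hence opposite on the two sides, and so are those of $\kappa$. Near $\pm im$, reflection in the local variable $\kappa$ shows that $\log U$ is bounded. Therefore $Y:=(\log U)/\kappa$ is holomorphic in $V$.

By reflection and the gradient estimate for harmonic functions, $(\log U)'=O(1)$ on $|k|=k_0/2$. So there is a real number $\lambda$ such that $\log U=\pm i\lambda+O(1)$ on the right and left halves of this circle. On these halves $\kappa=\pm k\sqrt{1+m^2/k^2}$, whence
\begin{equation*}
0=\oint_{|k|=k_0/2}Y\,dk=-2\pi\lambda+O(1).
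\end{equation*}
Thus $\lambda=O(1)$. Then $Y=O(1)$ on the circle and inside it, and $U=e^{\kappa Y}=1+O(|k|+m)$.
\end{proof}

We can now identify the blocks $S_n$. For $x>0$, set
\begin{equation*}
h_\pm(x):=\frac1{2\pi}\int_\delta^\infty e^{-xp}\left(\frac{p+\delta}{p-\delta}\right)^{\pm1/2}dp.
\end{equation*}
This equals $\frac\delta{2\pi}(K_1\pm K_0)(\delta x)$ if $\delta>0$, and $1/(2\pi x)$ if $\delta=0$. We shall use the bounds
\begin{equation}\label{Hbounds}
\frac{e^{-2\delta x}}{2\pi\sqrt3\,x}\le h_-(x)\le h_+(x)\le\frac4{5\pi x},\qquad|h_\pm'(x)|\le\left(\delta+\frac3{2x}\right)h_\pm(x).
\end{equation}
The lower bound comes from the range $p\ge2\delta$. The upper bound follows from $rK_1(r)\le1$ and $rK_0(r)\le\sqrt{\pi r/2}\,e^{-r}<3/5$. For the derivative, put $p=\delta+y$ and integrate by parts, noting that $g(y)=(1+2\delta/y)^{\pm1/2}$ satisfies $(yg)'\le\frac32g$.

Let $h:=h_+$ in the open case and $h:=h_-$ in the closed case, and let $\epsilon_n:=\delta+1/n$.

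\begin{lem}\label{Blocks}
Uniformly for small $s$ and $n\ge1$,
\begin{equation*}
S_n=\diag\bigl(h(n),-h_-(n)\bigr)+O\bigl(\epsilon_nh(n)\bigr).
\end{equation*}
\end{lem}

\begin{proof}
On $|z|=r_0$ we have $|B|\le r_1$ for a fixed $r_1<1$. By the two previous lemmas, the second integral in \eqref{Btilde} is $O(r_1^n)$. In the first one, substitute $B=e^{-p}$ and put
\begin{equation*}
y(p):=\left(\frac{\tanh(p/2)-\tanh(\delta/2)}{\tanh(p/2)+\tanh(\delta/2)}\right)^{1/2}=\left(\frac{p-\delta}{p+\delta}\right)^{1/2}(1+O(p)).
\end{equation*}
In the open case, $c\kappa=\tanh(p/2)$ and $cm=\tanh(\delta/2)$, so that $\eta=k/(\kappa+m)=y(p)$. Also $|dx|/x=(c\kappa/k)\,dp$ by \eqref{Ident}. Hence
\begin{equation*}
D^2\J\,\frac{|dx|}x=\frac U{2\pi}\,\frac{\kappa+m}{c\kappa}\,\frac{|dx|}x=\frac U{2\pi}\,\frac{dp}{y(p)}.
\end{equation*}
In the closed case, $\eta=1$ and $k=\tanh(p/2)$. The jump vanishes for $p<\delta$, and for $p>\delta$
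\begin{equation*}
D^2\J\,\frac{|dx|}x=\frac U{2\pi}\left(\frac{k-m}{k+m}\right)^{1/2}dp=\frac U{2\pi}\,y(p)\,dp.
\end{equation*}
In both cases $U=1+O(p)$ by Lemma \ref{Unit}. With $p_1:=-\log B(r_0)\ge-\log r_1$, we get
\begin{equation*}
\tilde b_{n,l}=\frac1{2\pi}\int_\delta^{p_1}e^{-np}\left(\frac{p-\delta}{p+\delta}\right)^{l'/2}(1+O(p))\,dp+O(r_1^n),
\end{equation*}
where $l'=l-1$ in the open case and $l'=1$ in the closed case. The term $O(p)$ contributes $O(|h'(n)|)$. The main term is real, and extending it to infinity costs $O(r_1^n)$. By \eqref{Hbounds}, both errors are $O(\epsilon_nh(n))$ as soon as $e^{-2\delta}\ge\sqrt{r_1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Univ}]
Identify sequences with functions on $\R_+$ that are constant between consecutive integers. Extend $\bS_n$ by zero on the orthogonal complement of these functions in $L^2(\R_+;\C^2)$. By Lemma \ref{Blocks} and \eqref{Hbounds}, it becomes the integral operator with kernel
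\begin{equation*}
S_{n+\lfloor x\rfloor+\lfloor y\rfloor}=\diag(h,-h_-)(n+x+y)+O\bigl(\epsilon_nh(n+x+y)\bigr).
\end{equation*}
Let $M$ and $M_\pm$ be the operators with kernels $h(n+x+y)$ and $h_\pm(n+x+y)$. The operator with kernel $1/(x+y)$ has norm $\pi$, so that
\begin{equation*}
\|M_\pm\|\le\frac45,\qquad\|\bS_n-\diag(M,-M_-)\|=O(\epsilon_n).
\end{equation*}
We choose $s_0$ and $n_0$ so that $\|\bS_n\|\le9/10$. Since $h(n+x)\le\min(h(n),1/x)$, we also have $\|h(n+\cdot)\|^2\le2h(n)$. Taking the upper left block in the identity
\begin{equation*}
(I-\bS_n)^{-1}=I+\bS_n+\bS_n(I-\bS_n)^{-1}\bS_n,
\end{equation*}
we obtain $G_n=I+\diag(g_1,g_2)+O(\epsilon_nh(n))$, where
\begin{align*}
g_1&:=h(n)+\langle(I-M)^{-1}h(n+\cdot),h(n+\cdot)\rangle,\\
g_2&:=-h_-(n)+\langle(I+M_-)^{-1}h_-(n+\cdot),h_-(n+\cdot)\rangle.
\end{align*}
Both numbers are $O(h(n))=O(1/n)$. As $q=1+O(\delta)$ and $(1-q^2)/(1+q^2)=a$, it follows that
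\begin{equation}\label{Ratio}
\frac{v_-^TG_nv_+}{v_+^TG_nv_+}=a+\frac{g_1-g_2}2+O\bigl(\epsilon_nh(n)\bigr).
\end{equation}

Assume that $\delta>0$ and take $r=n\delta$ in Section 2.3. Define $\mathcal L_\pm:L^2(\R_+)\to L^2(\R)$ by
\begin{equation*}
(\mathcal L_\pm f)(\vartheta):=\sqrt\delta\,e_\pm(\vartheta)\int_0^\infty e^{-x\delta\cosh\vartheta}f(x)\,dx.
\end{equation*}
The substitution $p=\delta\cosh\vartheta$ gives
\begin{equation*}
\mathcal L_\pm^*\mathcal L_\pm=M_\pm,\qquad\sqrt\delta\,\mathcal L_\pm^*e_\pm=h_\pm(n+\cdot),\qquad\delta\|e_\pm\|^2=h_\pm(n).
\end{equation*}
On the other hand, $\mathcal L_\pm\mathcal L_\pm^*$ has kernel $e_\pm(\vartheta)e_\pm(\vartheta')/(\cosh\vartheta+\cosh\vartheta')$. These two kernels add up to that of $\K_r$, so they are its restrictions to even and to odd functions. Consequently,
\begin{equation*}
g_1=\delta\langle(I-\K_r)^{-1}e_\pm,e_\pm\rangle\ge h(n),\qquad g_2=-\delta\langle(I+\K_r)^{-1}e_-,e_-\rangle\le0,
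\end{equation*}
with $e_+$ in the open case and $e_-$ in the closed case. The error in \eqref{Ratio} is therefore a relative error $O(\epsilon_n)$. By \eqref{TW}, the main term is $\A_-(r)/n$ in the closed case. In the open case it is
\begin{equation*}
\frac{\A_+(r)}n+\tanh\frac\delta2-\frac\delta2=\frac{\A_+(r)}n\bigl(1+O(\delta^2)\bigr),
\end{equation*}
because $\A_+(r)\ge r/2$.

There remains the case $\delta=0$. In the closed case,
\begin{equation*}
\frac{g_1-g_2}2=h_-(n)+\sum_{j\ge0}\langle M_-^{2j+1}h_-(n+\cdot),h_-(n+\cdot)\rangle.
\end{equation*}
This quantity depends only on $n$ and $\delta$, and $h_-(x)$ increases to $1/(2\pi x)$ as $\delta\downarrow0$. By monotone convergence, its value at $\delta=0$ is $\A_-(0)/n$.

In all cases, \eqref{UnivF} now follows from \eqref{HankelF}, with $\chi_s=D(0)/\overline{D(0)}$, after undoing the rotation.
\end{proof}

\section{Free unitary L\'evy processes}
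For a probability measure $\lambda$ on $\T$ with nonzero mean, define $\Sigma_\lambda$ by requiring that $z\Sigma_\lambda(z)$ be the inverse of $zf_\lambda(z)$ near the origin. This is the usual $\Sigma$-transform of the conjugate measure. Every holomorphic function $\Psi$ on $\D$ with positive real part generates a $\boxtimes$-semigroup $(\lambda_t)_{t\ge0}$ with $\Sigma_{\lambda_t}=e^{t\Psi/2}$ (\cite{BV}). The choice $\Psi(z)=(1+z)/(1-z)$ gives $\lambda_t=\nu_t$.

Let $\mu$ be an initial distribution. The Herglotz representation
\begin{equation*}
\Theta(\omega):=\Psi(\omega f_\mu(\omega))=i\,\Im\Theta(0)+\int_\T\frac{\xi+\omega}{\xi-\omega}\,\tau(d\xi)
\end{equation*}
defines a nonzero finite positive measure $\tau$, which equals $\mu$ in the Brownian case. By the subordination theorem (\cite{BB}; see \cite{Zho} when $\mu$ has mean zero), there are holomorphic maps $\omega_t:\D\to\D$ such that
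\begin{equation}\label{Subord}
H_{\mu\boxtimes\lambda_t}=H_\mu\circ\omega_t,\qquad\omega_t(z)=z\exp\bigl(-t\Theta(\omega_t(z))/2\bigr).
\end{equation}
Finally, set
\begin{equation*}
\mathcal I(\theta):=\int_\T\frac{\tau(d\xi)}{|\xi-e^{i\theta}|^2}\in(0,\infty].
\end{equation*}

\begin{thrm}\label{Levy}
Assume that $\mathcal I$ attains its minimum at a single point $\theta_*$ modulo $2\pi$, and that $\omega_*:=e^{i\theta_*}$ lies outside the supports of $\mu$ and $\tau$. Put $t_*:=1/\mathcal I(\theta_*)$. Then the family $\mu_s:=\mu\boxtimes\lambda_{t_*+s}$ has a simple cusp. Its Verblunsky coefficients obey \eqref{UnivF}, with the sign $+$ for $s<0$, the sign $-$ for $s\ge0$, and
\begin{equation}\label{DeltaAs}
\delta_s\sim\frac{2\sqrt2}{3\,t_*^2\sqrt{\mathcal I''(\theta_*)}}\,|s|^{3/2},\qquad s\to0.
\end{equation}
\end{thrm}

\begin{proof}
Near $\omega_*$, the functions $\Theta$ and $H_\mu$ are holomorphic, and they are imaginary on $\T$. So we may write
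\begin{equation*}
e^{i\theta}\exp\bigl(t\Theta(e^{i\theta})/2\bigr)=e^{i\phi_t(\theta)},\qquad H_\mu(e^{i\theta})=iy(\theta),
\end{equation*}
with $\phi_t$ and $y$ real-analytic near $\theta_*$. Differentiation gives $\phi_t'=1-t\mathcal I$ and $y'<0$. Moreover, $\mathcal I'(\theta_*)=0$, and $\mathcal I''(\theta_*)>0$ because $1/\sin^2$ has a positive second derivative. Hence
\begin{equation*}
\Lambda_s(w):=-i\phi_{t_*+s}\bigl(y^{-1}(-iw)\bigr)
\end{equation*}
has the properties required in (B) at $w_*=iy(\theta_*)$, with $\Lambda_0'''(w_*)=-t_*\mathcal I''(\theta_*)/y'(\theta_*)^3>0$. Put $z_*:=e^{i\phi_{t_*}(\theta_*)}$.

It remains to locate $\omega_t(z)$ for $z$ near the circle. Let $t_j\to t_*$, let $z_j\in\D$ tend to $z\in\T$, and suppose that $\omega_j:=\omega_{t_j}(z_j)$ tends to some $\omega$. Taking moduli in \eqref{Subord}, we find
\begin{equation*}
t_j\int_\T\frac{\tau(d\xi)}{|\xi-\omega_j|^2}<\frac{-\log|\omega_j|^2}{1-|\omega_j|^2}.
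\end{equation*}
If $|\omega|=1$, Fatou's lemma gives $t_*\mathcal I(\arg\omega)\le1$, so that $\omega=\omega_*$ and $z=z_*$. If $|\omega|<1$, then $\omega$ is a fixed point of the self-map $F_z:=z\exp(-t_*\Theta/2)$ of $\D$. This map omits $0$, so it is not an automorphism.

For $z\ne z_*$, only the second possibility can occur. By the Schwarz--Pick lemma, the fixed point is unique and $|F_z'(\omega)|<1$. The implicit function theorem then extends $\omega_t$ holomorphically near $(z,t_*)$, with values in $\D$, and (A) follows. For $z=z_*$, the map $F_z$ fixes the boundary point $\omega_*$ with derivative $t_*\mathcal I(\theta_*)=1$. By Julia's lemma it has no fixed point in $\D$. Hence $\omega=\omega_*$, and (B) follows from \eqref{Subord}.

Finally, the two zeros of $\phi_{t_*+s}'$ near $\theta_*$ are real for $s<0$ and nonreal for $s>0$. Integrating
\begin{equation*}
\phi_{t_*+s}'(\theta)=-\frac s{t_*}-\frac{t_*\mathcal I''(\theta_*)}2(\theta-\theta_*)^2(1+o(1))
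\end{equation*}
between them gives \eqref{DeltaAs}.
\end{proof}

\begin{cor}
There is a neighborhood of $t=4$ in which \eqref{MainNu} holds uniformly for large $n$. In particular, for every real $x$,
\begin{equation*}
\lim_{n\to\infty}(-1)^n\,n\,\gamma_n\bigl(4+xn^{-2/3}\bigr)=\begin{cases}\A_+(|x|^{3/2}/6),&x\le0,\\ \A_-(x^{3/2}/6),&x\ge0.\end{cases}
\end{equation*}
At $t=4$, there is a constant $C>0$ such that, with $D$ as in Section 4,
\begin{equation*}
\gamma_n(4)=\frac{(-1)^n}{6n}+O(n^{-2}),\qquad T_n\sim C\,D(0)^{2n}\,n^{1/36}.
\end{equation*}
\end{cor}

\begin{proof}
Apply Theorem \ref{Levy} with $\lambda_t=\nu_t$ and with $\mu=\tau$ the point mass at $1$. Then $\theta_*=\pi$, $t_*=4$ and $\mathcal I''(\theta_*)=1/8$. Since $e^{-\Lambda_s}=-X_{4+s}$, the parameter $\delta_s$ of Section 5 is the number $\delta_t$ of \eqref{Param} at $t=4+s$. By Corollary \ref{Mono}, $(-1)^n\gamma_n(t)=|\gamma_n(t)|$, so \eqref{MainNu} follows by taking moduli in \eqref{UnivF}. Lastly, \eqref{Verb} and Szeg\H{o}'s theorem $\prod_j(1-\gamma_j(4)^2)=D(0)^2$ give
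\begin{equation*}
\frac{T_n}{D(0)^{2n}}=\prod_{j\ge0}\bigl(1-\gamma_j(4)^2\bigr)^{-\min(j+1,n)},
\end{equation*}
and we insert $\gamma_j(4)^2=1/(36j^2)+O(j^{-3})$.
\end{proof}

\begin{remark}
The critical law is already visible on the three coefficients computed in \cite{Dem}: for $n=0,1,2$, the numbers $1/(6|\gamma_n(4)|)$ are approximately $1.23$, $2.23$ and $3.23$.
\end{remark}

\end{document}
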